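# Curvature Limits Interference Cancellation by a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—In linear interference channels, a relay that knows both messages can often cancel the interference at both receivers at once. We ask whether this survives a nonlinearity. We study smooth real channels with peak-limited inputs and Gaussian noise, under a nondegeneracy condition on the first derivatives. The obstruction to cancellation is a curvature. If it vanishes nowhere, the channel has exactly 3/2 sum degrees of freedom rather than 2, and we determine the capacity region to within a gap that depends on the channel but not on the SNR. If the relay signal enters additively, we determine the degrees of freedom region with no assumption on the curvature: the sum is $2-1/m$, where $m$ is read from the Newton polygons of the nonlinearity. Nondegenerate analytic channels have 2 degrees of freedom only if exact symbol-by-symbol cancellation is possible near some input. Finally, for one symmetric family of binary deterministic channels, $k$ bits of intermodulation cost $k/2$ bits of sum capacity, to within two bits.

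## I. Introduction

The interference channel with a cognitive relay (IFC-CR) has two source-destination pairs and a third transmitter that knows both messages in advance. Rini, Tuninetti and Devroye [1] stated outer bounds for all such channels whose outputs are invertible in the interference, linear or not. For the linear deterministic model they also gave a scheme, their Example I, in which one relay signal removes the interference at both receivers.

That scheme adds the two signals that would each clean one receiver, and so it relies on linearity. We ask what remains of it for nonlinear channels. Consider, with inputs in $[-1,1]$,

$$
\begin{aligned}
Y_1&=X_1+\tfrac12X_c+\tfrac14X_2+\sigma Z_1,\\
Y_2&=X_2+\tfrac12(X_c+\varepsilon X_c^2)+\tfrac14X_1+\sigma Z_2 .
\end{aligned}\tag{1}
$$

This channel belongs to the invertible class of [1], and for $\varepsilon=0$ it has 2 sum degrees of freedom (DoF). We show that it has exactly $3/2$ whenever $0<|\varepsilon|\le1/4$. This holds although every node knows the distortion and codes may be arbitrarily long.

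**Past work.** The Gaussian IFC-CR was studied in [2], [3], and [3] showed that 2 DoF are available for a wide range of gains. Invertibility conditions come from the interference channel [4], [5], where linear and nonlinear channels obey the same entropy formulas. The bounds of [1] were extended in [6], which finds capacity in very strong interference, and in [7], which treats most symmetric linear deterministic channels and several Gaussian regimes. To our knowledge, no earlier work shows a loss of DoF caused by nonlinearity in this model. The value $3/2$ also occurs in [8], for linear channels with a relay that does not know the messages.

Our converse views a code as a strategy in a two-player game and counts incidences. Bavarian and Shor [9] related algebraic games to incidence geometry, and [10] embeds games in multiple access channels. We take as given the smoothing estimates for Radon transforms in [11], [12] and Nagano's integrability theorem [13]. The Newton polygons we use are those that govern oscillatory integral operators [14], [15].

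**Contributions.** Items 1)–4) concern smooth peak-limited channels that are *regular* in the sense of (3) below. We:

1) turn smoothing estimates for a Radon transform attached to the channel into sum-rate bounds with a strong converse;
2) find the capacity region to within an SNR-independent gap when the curvature vanishes nowhere;
3) show that an analytic channel has 2 DoF if an exact cancelling surface meets the interior of the input set, and fewer if none meets the closed input set;
4) find the DoF region of every channel with an additive relay;
5) show, by an elementary argument, that the bounds of [1] can be loose by arbitrarily many bits for invertible deterministic channels.

**Organization.** Section II sets up the model. Section III contains the outer bounds and Section IV the matching schemes. Section V concludes, and the longer proofs are in the Appendix.

## II. Channel model, notation and definitions

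The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Over $N$ channel uses the sources send $X_u^N(W_u)$, $u\in\{1,2\}$, and the relay sends $X_c^N(W_1,W_2)$. Receiver $u$ decodes $W_u$. We write $P_c$ for the average probability that both receivers are correct. Logarithms are in base 2.

Each input triple $x=(x_1,x_2,x_c)$ lies in $\Omega=[-1,1]^3$, and

$$Y_u=f_u(X_1,X_2,X_c)+\sigma Z_u. \tag{2}$$

Here $Z_1,Z_2$ are independent standard Gaussians and $f_1,f_2$ are $C^\infty$ near $\Omega$. Throughout, $\sigma$ is sufficiently small and $\Lambda=\log(1/\sigma)$. Constants $C$ may depend on the channel and on fixed auxiliary parameters, but never on $\sigma$, $N$ or the code. The DoF region is the closure of the set of $(d_1,d_2)$ for which rates $d_u\Lambda-o(\Lambda)$ are achievable as $\sigma\to0$. Since $f_u$ is bounded, $R_u\le\Lambda+C$.

Define the vector fields

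$$L_1=\partial_1+A_1\partial_c,\qquad L_2=\partial_2+A_2\partial_c,\qquad A_1=-\frac{\partial_1f_2}{\partial_cf_2},\quad A_2=-\frac{\partial_2f_1}{\partial_cf_1}.$$

Along $L_1$, source 1 changes its symbol while the relay hides the change from receiver 2, so $L_1f_2=0$. Likewise $L_2f_1=0$. The channel is *regular* if, everywhere on $\Omega$,

$$\partial_cf_u\neq0\quad\text{and}\quad L_uf_u\ne0,\qquad u\in\{1,2\}. \tag{3}$$

That is, the relay reaches both receivers, and cancelling a source at one receiver does not erase it at the other. The second condition excludes the analogue of the degenerate case $n_{11}-n_{1c}=n_{21}-n_{2c}$ of [1].

A *cancelling surface* is a local smooth graph $x_c=c(x_1,x_2)$ on which $f_1$ does not depend on $x_2$ and $f_2$ does not depend on $x_1$. Equivalently, it is tangent to $L_1$ and $L_2$. The *curvature* $\kappa$ is defined by

$$[L_1,L_2]=\kappa\,\partial_c,\qquad \kappa=L_1A_2-L_2A_1 .$$

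It measures how the relay's two corrections fail to commute. A point has *type* $(a,b)$, with $a,b\ge1$, if some bracket $[L_{i_1},[\dots,[L_1,L_2]\dots]]$ containing $a$ copies of $L_1$ and $b$ copies of $L_2$ is nonzero there. All these brackets are multiples of $\partial_c$. A point may have several types, or none.

The relay is *additive* if $f_u=h_u\,(x_c+\varphi_u(x_1,x_2))$ with constants $h_u\ne0$. In that case put $S=\varphi_1-\varphi_2$. Regularity means that $\partial_1S$ and $\partial_2S$ do not vanish, and the brackets equal $-(\partial_1^a\partial_2^bS)\,\partial_c$. For $q\in[-1,1]^2$ let

$$E_q=\{(a,b):a,b\ge1,\ \partial_1^a\partial_2^bS(q)\neq0\},\qquad \mathcal N_q=\operatorname{conv}E_q+\mathbb R_+^2 .$$

The set $\mathcal N_q$ is the reduced Newton polygon of $S$ at $q$. It is closed, because $E_q$ has finitely many minimal elements. Define

$$m=\min\Big\{a+b:\ (a,b)\in\bigcap_q\mathcal N_q\Big\}\in[2,\infty], \tag{4}$$

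where $a,b$ are real and $m=\infty$ if the intersection is empty.

## III. Outer bounds for nonlinear IFC-CRs

### A. A general sum-rate bound

Let $\pi_u(x)=(x_u,f_u(x))$. Fix a smooth cutoff $\chi\geq0$ that equals 1 near $\Omega$ and is supported in a slightly larger cube on which (3) holds. Define an operator $\mathcal R_\chi$ on functions in the plane by

$$\langle F,\mathcal R_\chi G\rangle=\int F(\pi_1x)\,G(\pi_2x)\,\chi(x)\,dx .$$

Let $J_s=(1-\Delta)^{-s/2}$, let $L^p_s=J_sL^p(\mathbb R^2)$ be the Sobolev space, and let $1/p+1/p'=1$.

**Theorem III.1.** *Consider a regular channel. Suppose that $\mathcal R_\chi$ is bounded from $L^p_{-\beta}$ to $L^p_\gamma$, where $1<p<\infty$, $0\le\beta<1/p'$ and $0\le\gamma<1/p$. Then every code satisfies*

$$2^{N(R_1+R_2)}P_c\le\big(C\sigma^{\beta+\gamma-2}\big)^N. \tag{5}$$

*In particular, achievable rates satisfy $R_1+R_2\le(2-\beta-\gamma)\Lambda+C$.*

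*Proof:* See Appendix A. The idea is to run the code backwards. Each receiver maps its output to a codeword of its own source, and the graph of this map is a set in $(\mathbb R^2)^N$. A correctly decoded message pair gives two points, one on each graph, that are consistent with a single relay codeword. The operator $\mathcal R_\chi^{\otimes N}$ counts such pairs. ∎

**Remark 1:** *If source 1 is told $W_2$, then 2 DoF are achievable, because (3) makes $(x_1,x_c)\mapsto(f_1,f_2)$ a local diffeomorphism. The same holds for source 2. Hence no bound obtained by enhancing the channel to a cognitive interference channel can detect the losses found below.*

### B. Bounds from the curvature

By (3), the map $x\mapsto(\pi_1x,\pi_2x)$ identifies a neighborhood of $\Omega$ with a hypersurface in $\mathbb R^2\times\mathbb R^2$. Both projections are submersions, and $L_1$ and $L_2$ span the kernels of $d\pi_2$ and $d\pi_1$, respectively. So $\mathcal R_\chi$ is a generalized Radon transform along plane curves, and $\kappa\neq0$ is the condition of nonvanishing rotational curvature. We use two published estimates, stated here in our notation.

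- **(F1)** (Hörmander [11].) If $\kappa\ne0$ on the support of $\chi$, then $\mathcal R_\chi:L^2_s\to L^2_{s+1/2}$ is bounded for every real $s$.
- **(F2)** (Seeger [12].) A point of type $(a,b)$ has a neighborhood such that, for every smooth cutoff $\chi'$ supported in it, $\mathcal R_{\chi'}:L^p\to L^p_\gamma$ is bounded whenever $(1/p,\gamma)$ lies in the interior of the triangle with vertices $(0,0)$, $(1,0)$ and $\big(\frac a{a+b},\frac1{a+b}\big)$.

**Theorem III.2.** *For a regular channel:*

*a) if $\kappa\neq0$ on $\Omega$, then $R_1+R_2\le\frac32\Lambda+C$;*

*b) if every point of $\Omega$ has a type $(a,b)$ with $a,b\le k$, then $d_1+d_2\le2-\frac1{2k}$;*

*c) if the relay is additive, then $d_1+d_2\le2-\frac1m$.*

*Proof:* See Appendix B. ∎

### C. A bound for the high SNR channel with intermodulation

Identify binary vectors of length $n$ with the ring $\mathbb A=\mathbb F_2[D]/(D^n)$, the most significant bit being the constant coefficient. The shift matrix of [1] is then multiplication by $D$. For $0\le k\le n-3$ consider

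$$
\begin{aligned}
Y_1&=X_1+DX_c+D^2X_2+D^{n-k}X_1X_2,\\
Y_2&=X_2+DX_c+D^2X_1 .
\end{aligned}\tag{6}
$$

For $k=0$ this is an instance of Example I of [1], so $(n,n)$ is achievable. For $k>0$, a product term disturbs the lowest $k$ bits at receiver 1. The channel remains invertible, because $V_{12}=D^2X_2$ enters $Y_1$ multiplied by the unit $1+D^{n-k-2}X_1$.

**Theorem III.3.** *Achievable rates for (6) satisfy*

$$R_1+R_2\le 2n-k/2+\log(2+\sqrt2).$$

*Proof:* See Appendix C, which uses neither (F1) nor (F2). ∎

**Remark 2:** *Evaluate [1, Ths. III.1 and III.2] for (6) with independent uniform inputs. The single-rate bounds equal $n$, and the first two sum-rate bounds equal $2n$. In the remaining bounds the subtracted terms vanish, and every output entropy is at least $H(DX_c)=n-1$ per use. So these bounds admit $(n-1,n-1)$, and they overestimate the sum capacity by at least $k/2-4$ bits.*

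## IV. Achieving the outer bounds

The sources confine themselves to intervals so short that cancellation is accurate to the noise level. This frees the most significant levels at both receivers, and the relay fills them with a common message. A common relay message above neutralized private messages was used for linear channels in [7].

**Lemma IV.1.** *Let $Q$ be a time-sharing variable with finitely many values and a fixed law. For each value of $Q$, fix $\rho_1,\rho_2\in(0,1]$. Suppose that for each value of $Q$ and all small $\sigma$ there are intervals $I_u\subset[-1,1]$ of length $\sigma^{\rho_u}$ and a map $c:[-\frac12,\frac12]\times I_1\times I_2\to[-1,1]$ such that*

$$\big|f_u\big(x_1,x_2,c(s,x_1,x_2)\big)-F_u(s,x_u)\big|\le C\sigma,\qquad u\in\{1,2\}, \tag{7}$$

*where $F_u$ is smooth and both of its partial derivatives have modulus in $[1/C,C]$. If $\mathbb E\rho_1=\mathbb E\rho_2=\alpha$, then $(\Lambda,(1-\alpha)\Lambda)$ and $((1-\alpha)\Lambda,\Lambda)$ are achievable to within a constant.*

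*Proof:* Given $Q$, let $U,X_1,X_2$ be independent and uniform on $[-\frac12,\frac12]$, $I_1$ and $I_2$. Draw three independent random codebooks. The relay applies $c$ symbol by symbol to the three codewords. Receiver $u$ decodes the codeword of $U$ and then that of $X_u$. This supports a common rate $\min_uI(U;Y_u|Q)$ and private rates $I(X_u;Y_u|U,Q)$.

By (7), nearest-point estimation recovers $U$ from $Y_u$ with mean square error $O(\sigma^{2\rho_u})$. It recovers $X_u$ from $(U,Y_u)$ with mean square error $O(\sigma^2)$. The Gaussian bound on conditional entropy gives

$$I(U;Y_u|Q)\ge\alpha\Lambda-C,\qquad I(X_u;Y_u|U,Q)\ge(1-\alpha)\Lambda-C .$$

Only the relay needs the common message, so it may be taken from either $W_1$ or $W_2$. ∎

### A. Nonvanishing curvature

**Theorem IV.2.** *Every regular channel achieves, to within a constant independent of $\sigma$, the region*

$$R_1\le\Lambda,\qquad R_2\le\Lambda,\qquad R_1+R_2\le\tfrac32\Lambda .$$

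*If $\kappa\ne0$ on $\Omega$, this is the capacity region to within such a constant.*

*Proof:* Take $I_1=I_2=[0,\sqrt\sigma]$ and $c=s+A_1(0,0,s)x_1+A_2(0,0,s)x_2$. Since $L_1f_2=L_2f_1=0$, Taylor's formula gives (7) with

$$F_u(s,x_u)=f_u(0,0,s)+x_u\,(L_uf_u)(0,0,s).$$

The derivative conditions follow from (3). Apply Lemma IV.1 with $\alpha=1/2$ and time-share between the two corners. The converse is Th. III.2a together with $R_u\le\Lambda+C$. ∎

*Example I.* For channel (1) with $|\varepsilon|\le1/4$, put $w=1+2\varepsilon x_c\in[\frac12,\frac32]$. Then $A_1=-1/(2w)$ and $A_2=-1/2$. The channel is regular, since $L_1f_1=1-1/(4w)$ and $L_2f_2=1-w/4$. Its curvature is $\kappa=\varepsilon/(2w^2)$, so the sum DoF is $3/2$ for $\varepsilon\neq0$.

### B. When two degrees of freedom survive

**Theorem IV.3.** *Consider a regular channel. If a cancelling surface meets the interior of $\Omega$, then $(\Lambda-C,\Lambda-C)$ is achievable. If $f_1,f_2$ are real analytic near $\Omega$ and no cancelling surface meets $\Omega$, then the sum DoF is strictly less than 2.*

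*Proof:* In the first case, let the sources use a fixed small rectangle over which the surface stays in $\Omega$, and let the relay send $c(X_1,X_2)$. Receiver $u$ observes a function of $X_u$ alone, with derivative $L_uf_u\ne0$, plus noise. Uniform inputs give rate $\Lambda-C$.

For the second case we use Nagano's theorem [13]. It states that, for a Lie algebra of analytic vector fields, every point lies on a submanifold whose tangent space at each of its points is the span of the algebra there. If some point of $\Omega$ had no type, the algebra generated by $L_1,L_2$ would span only a plane at that point. The submanifold would then be a cancelling surface. So every point has a type. Having a given type is an open condition and $\Omega$ is compact, so Th. III.2b applies for some $k$. ∎

### C. Additive relay

**Theorem IV.4.** *The DoF region of a regular channel with an additive relay is*

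$$0\le d_1\le1,\qquad 0\le d_2\le1,\qquad d_1+d_2\le2-1/m .$$

*Proof:* The converse is Th. III.2c. Achievability is proved in Appendix D. ∎

*Example II.* Set $\varepsilon=0$ in (1) and add $\delta P(X_1,X_2)$ to $Y_1$, where $P$ is a polynomial and $\delta\ne0$ is small. Then $S=\frac32(x_1-x_2)+2\delta P$, and the channel is regular.

Let $P=x_1^ax_2^b$ with $a,b\ge1$. Every $\mathcal N_q$ contains $\mathcal N_{(0,0)}=(a,b)+\mathbb R_+^2$. An intermodulation product of order $a+b$ therefore leaves exactly $2-\frac1{a+b}$ DoF.

Now let $\partial_1\partial_2P=x_1^2+x_2^2-\frac14$. The polygon at $(0,\pm\frac12)$ imposes $a+2b\ge5$, and the polygon at $(\pm\frac12,0)$ imposes $2a+b\ge5$. The point $(\frac53,\frac53)$ lies in every polygon. Hence $m=10/3$, and the sum DoF is $17/10$.

**Remark 3:** *In the last example the scheme alternates between $(0,\frac12)$, with $\rho=(\frac15,\frac25)$, and $(\frac12,0)$, with $\rho=(\frac25,\frac15)$. It codes the common message across both operating points. At any single operating point the same scheme gives at most $5/3$. This gain is akin to the inseparability of parallel interference channels [16].*

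### D. The high SNR channel

**Corollary IV.5.** *For $1\le k\le n-3$, the sum capacity of (6) is within two bits of $2n-k/2$.*

*Proof:* Let $\ell=\lceil k/2\rceil$ and take $X_u\in D^\ell\mathbb A$, so that the product term vanishes. The relay sends $X_c=U+D(X_1+X_2)$, where $U$ carries $\ell-1$ bits of $W_1$ in its coefficients of degree below $\ell-1$ and is otherwise zero. Then $Y_u=DU+(1+D^2)X_u$. Each receiver reads $U$ from $Y_u\bmod D^\ell$ and then solves for $X_u$. The sum rate is $2n-\ell-1\ge2n-k/2-3/2$. The converse is Th. III.3, since $\log(2+\sqrt2)<1.78$. ∎

## V. Conclusions

For regular channels, simultaneous cancellation by a cognitive relay is governed by the integrability of its two corrections. Invertibility of the outputs does not ensure it. We found the exact loss in DoF when the curvature vanishes nowhere and when the relay is additive. For other regular channels we showed that the sum DoF lies between $3/2$ and 2 and gave the criteria of Ths. III.2b and IV.3, but we did not determine it in general.

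## Appendix

### A. Proof of Theorem III.1

Let $g_s$ be the $\mathcal N(0,s^2)$ density. Let $\Gamma_s=g_s\otimes g_s$, and let $H_s$ be convolution with $\Gamma_s$ in the plane.

*Step 1: reversing the code.* Let $\xi_u(y_u^N)$ be the source codeword of the message that receiver $u$ decodes from $y_u^N$. Let $\xi_c(y_1^N,y_2^N)$ be the relay codeword of the decoded pair, and write $\xi_t=(\xi_{1t},\xi_{2t},\xi_{ct})\in\Omega$. The decoding sets partition the output spaces, so

$$2^{N(R_1+R_2)}P_c=\iint\prod_{t=1}^N\prod_{u=1}^2g_\sigma\big(y_{ut}-f_u(\xi_t)\big)\,dy_1^N\,dy_2^N. \tag{8}$$

*Step 2: removing the relay codeword.* Let $\xi\in\Omega$ and $\|x-\xi\|_\infty\le\sigma$, and put $z=y-f_u(\xi)$. For $\sigma\le1$ we have $e^{-z^2/2\sigma^2}\le e^{-z^2/4}e^{-z^2/4\sigma^2}$. The first factor is at most $Ce^{-|y|}$, since $f_u$ is bounded. Also $(y-f_u(x))^2\le2z^2+C\sigma^2$, since $f_u$ is Lipschitz. Hence

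$$g_\sigma(y-f_u(\xi))\le Ce^{-|y|}g_{2\sigma}(y-f_u(x)),\qquad 1\le C\sigma\,g_{2\sigma}(x_u-\xi_u).$$

Multiply these inequalities for $u=1,2$. Then average over the cube $\|x-\xi\|_\infty\le\sigma$, which has volume $8\sigma^3$ and on which $\chi=1$:

$$\prod_{u}g_\sigma(y_u-f_u(\xi))\le\frac C\sigma\int\prod_u\tfrac12e^{-|y_u|}\,\Gamma_{2\sigma}\big(\pi_ux-(\xi_u,y_u)\big)\,\chi(x)\,dx. \tag{9}$$

The right side does not involve $\xi_c$.

Let $V^N$ be i.i.d. with density $\frac12e^{-|v|}$, and let $\mu_u$ be the law of $\big(\xi_{ut}(V^N),V_t\big)_{t\le N}$ on $(\mathbb R^2)^N$. Put $G_u=H_{2\sigma}^{\otimes N}\mu_u$. Substituting (9) into (8) gives

$$2^{N(R_1+R_2)}P_c\le(C/\sigma)^N\big\langle G_1,\mathcal R_\chi^{\otimes N}G_2\big\rangle. \tag{10}$$

*Step 3: tensorization.* By hypothesis $\mathcal R_\chi=J_\gamma TJ_\beta$ with $T$ bounded on $L^p$. Applying $T$ in one coordinate at a time and using Fubini's theorem gives $\|T^{\otimes N}\|\le\|T\|^N$. By Hölder's inequality,

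$$\big\langle G_1,\mathcal R_\chi^{\otimes N}G_2\big\rangle\le\|T\|^N\,\|J_\gamma^{\otimes N}G_1\|_{p'}\,\|J_\beta^{\otimes N}G_2\|_p. \tag{11}$$

*Step 4: the norms.* For any $s_1,\dots,s_N>0$, the function $(\bigotimes_tH_{s_t})\mu_1$ is a probability density. Its value at $(a_t,v_t)_{t\le N}$ is

$$\mathbb E\prod_tg_{s_t}\big(a_t-\xi_{1t}(V^N)\big)\,g_{s_t}(v_t-V_t)\le\prod_ts_t^{-1}\,\mathbb E\,g_{s_t}(v_t-V_t)\le\prod_ts_t^{-1}.$$

Its $L^{p'}$ norm is therefore at most $\prod_ts_t^{-1/p}$. For $\gamma>0$, the heat kernel formula for $J_\gamma$ gives

$$J_\gamma H_{2\sigma}=c_\gamma\int_0^\infty\tau^{\gamma/2-1}e^{-\tau}H_{\sqrt{4\sigma^2+2\tau}}\,d\tau .$$

Use this in each coordinate and apply Minkowski's inequality:

$$\|J_\gamma^{\otimes N}G_1\|_{p'}\le\Big(c_\gamma\int_0^\infty\tau^{\gamma/2-1}(4\sigma^2+2\tau)^{-1/(2p)}\,d\tau\Big)^N\le\big(C\sigma^{\gamma-1/p}\big)^N .$$

The integral converges because $\gamma<1/p$. For $\gamma=0$ the final bound follows by taking $s_t=2\sigma$. In the same way, $\|J_\beta^{\otimes N}G_2\|_p\le(C\sigma^{\beta-1/p'})^N$. Together with (10) and (11), this proves (5). ∎

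### B. Proof of Theorem III.2

*Part a).* Choose $\chi$ supported where $\kappa\neq0$. By (F1), Th. III.1 applies with $p=2$ and $\beta=\gamma=1/4$.

For the other two parts we take $\beta=0$. By compactness and a partition of unity, it suffices to prove the $L^p\to L^p_\gamma$ bound near each point of $\Omega$, with the same $p$ and $\gamma$ at every point.

*Part b).* Above the abscissa $1/2$, the triangle in (F2) has height $1/(2\max\{a,b\})$. So Th. III.1 applies with $p=2$ and every $0<\gamma<1/(2k)$.

*Part c).* Assume $m<\infty$, as otherwise there is nothing to prove. Let $(a,b)$ attain (4), and set $1/p=a/m\in(0,1)$. Fix $q$. Since $(a,b)\in\mathcal N_q$, there are finitely many $(a_i,b_i)\in E_q$ and convex weights $\lambda_i$ such that

$$a'=a-\sum_i\lambda_ia_i\ge0,\qquad b'=b-\sum_i\lambda_ib_i\ge0 .$$

Then

$$\Big(\frac1p,\frac1m\Big)=\sum_i\frac{\lambda_i(a_i+b_i)}m\Big(\frac{a_i}{a_i+b_i},\frac1{a_i+b_i}\Big)+\frac{a'}m(1,0)+\frac{b'}m(0,0),$$

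and the coefficients sum to 1. For $0<\gamma<1/m$, the point $(1/p,\gamma)$ is thus interior to the convex hull of the closed triangles of the types $(a_i,b_i)$. It therefore lies in the convex hull of the open triangles.

Every point $(q,x_c)$ has all of these types. So (F2) and complex interpolation give the $L^p\to L^p_\gamma$ bound near it. Since $a\ge1$, we also have $\gamma<1/p$. Apply Th. III.1 and let $\gamma\uparrow1/m$. ∎

### C. Proof of Theorem III.3

The outputs of (6) satisfy $Y_1+Y_2=S(X_1,X_2)$, where now

$$S(x_1,x_2)=(1+D^2)(x_1+x_2)+D^{n-k}x_1x_2 .$$

Define $\xi_u(y_u)$ for $y_u\in\mathbb A^N$ as in Appendix A. Distinct correctly decoded message pairs produce distinct output pairs. Hence $2^{N(R_1+R_2)}P_c\le M$, where $M$ counts the pairs $(y_1,y_2)$ with $y_{1t}+y_{2t}=S(\xi_{1t}(y_1),\xi_{2t}(y_2))$ for all $t$.

Let $\psi(r)=(-1)^{r_{n-1}}$, where $r_{n-1}$ is the coefficient of $D^{n-1}$ in $r$. The maps $r\mapsto\psi(\lambda r)$, $\lambda\in\mathbb A$, are exactly the additive characters of $\mathbb A$. With $y_1,y_2$ independent and uniform,

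$$M=2^{nN}\sum_{\lambda\in\mathbb A^N}\mathbb E\prod_t\psi\Big(\lambda_t\big(y_{1t}+y_{2t}+S(\xi_{1t},\xi_{2t})\big)\Big). \tag{12}$$

Say that $\lambda_t$ has level $j\in\{0,\dots,n\}$ if it is a unit times $D^{n-j}$. In that case $\psi(\lambda_tS(x_1,x_2))$ depends only on $x_1,x_2$ modulo $D^j$, so it defines a $2^j\times2^j$ matrix $K_{\lambda_t}$. Up to signs of rows and columns, its entries are $(-1)^{B(x_1,x_2)}$ for a bilinear form $B$ over $\mathbb F_2$ of rank $r=[j+k-n]^+$. Such a matrix is, up to reordering, the tensor product of a Hadamard matrix of order $2^r$ and an all-ones matrix. Hence

$$\|K_{\lambda_t}\|=2^{j-r/2}\le2^{(j+n-k)/2}.$$

Fix the levels $j_1,\dots,j_N$. For each vector $z$ of residues modulo $(D^{j_t})_t$ and each $\lambda\in\mathbb A^N$, put

$$G_{u,\lambda}(z)=\mathbb E\Big[\psi\Big(\sum_t\lambda_ty_{ut}\Big)1_{\{\xi_u(y_u)\equiv z\}}\Big].$$

Parseval's identity gives $\sum_\lambda\|G_{u,\lambda}\|_2^2=\sum_z\Pr[\xi_u\equiv z]=1$. A term of the sum in (12) with these levels equals $\langle G_{1,\lambda},(\bigotimes_tK_{\lambda_t})G_{2,\lambda}\rangle$. By the Cauchy–Schwarz inequality, all such terms together contribute at most $\prod_t2^{(j_t+n-k)/2}$. Summing over the levels,

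$$M\le\Big(2^n\sum_{j=0}^n2^{(j+n-k)/2}\Big)^N\le\big((2+\sqrt2)\,2^{2n-k/2}\big)^N .$$

Letting $P_c\to1$ proves the theorem. ∎

### D. Achievability in Theorem IV.4

*Step 1: choosing the exponents.* Let

$$\mathcal F_q=\{\rho\in\mathbb R_+^2:\ a\rho_1+b\rho_2\ge1\text{ for all }(a,b)\in E_q\},$$

and put $\mathcal K=\operatorname{conv}\bigcup_q\mathcal F_q$ and $\alpha_0=\inf_{\rho\in\mathcal K}\max\{\rho_1,\rho_2\}$. We claim that $\alpha_0\le1/m$.

Assume $\alpha_0>0$, so that no $E_q$ is empty. The convex set $\mathcal K$ misses the open quadrant $\{\rho_1<\alpha_0,\ \rho_2<\alpha_0\}$. Separating the two gives $\theta\in[0,1]$ with

$$\theta\rho_1+(1-\theta)\rho_2\ge\alpha_0\quad\text{for all }\rho\in\mathcal K. \tag{13}$$

Suppose that $v=(\theta,1-\theta)/\alpha_0$ lies outside some $\mathcal N_q$. Strict separation gives $\rho$ with $\rho\cdot v<\inf_{e\in\mathcal N_q}\rho\cdot e$. Since $\mathcal N_q$ is closed under increasing the coordinates, $\rho\ge0$. The infimum is then positive, and we scale it to 1. Now $\rho\in\mathcal F_q$ and $\rho\cdot v<1$, which contradicts (13). So $v$ lies in every $\mathcal N_q$, and $m\le1/\alpha_0$ as claimed.

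Fix $\alpha\in(1/m,1)$. By the claim, there are finitely many points $q_i$, vectors $\rho^{(i)}\in\mathcal F_{q_i}$ and a law for $Q=i$ under which both means $\mathbb E\rho_u$ are below $\alpha$. Truncate every coordinate at 1. This preserves membership in $\mathcal F_{q_i}$, since $a,b\ge1$. Then replace each $\rho_u^{(i)}$ by $(1-\eta_u)\rho_u^{(i)}+\eta_u$, with $\eta_u\in(0,1)$ chosen so that $\mathbb E\rho_u=\alpha$. The vectors remain in $\mathcal F_{q_i}$, and all exponents now lie in $(0,1]$.

*Step 2: cancellation on a rectangle.* Fix one of these points, $q=(\bar x_1,\bar x_2)$, with its vector $\rho$. Let $I_u\subset[-1,1]$ contain $\bar x_u$ and have length $r_u=\sigma^{\rho_u}$.

Expand $\partial_1\partial_2S$ at $q$ to an order exceeding $1/\min_u\rho_u$, so that the remainder on $I_1\times I_2$ is $O(\sigma)$. Each nonzero term corresponds to some $(a,b)\in E_q$ and is $O(r_1^{a-1}r_2^{b-1})$, where $r_1^ar_2^b\le\sigma$. Thus $|\partial_1\partial_2S|\le C\sigma/(r_1r_2)$ on the rectangle. Integrating,

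$$S(x_1,x_2)=S(x_1,\bar x_2)+S(\bar x_1,x_2)-S(q)+O(\sigma). \tag{14}$$

Let the relay use

$$c(s,x_1,x_2)=s-\varphi_2(x_1,x_2)-S(\bar x_1,x_2)+\varphi_1(q).$$

This equals $s+O(r_1+r_2)$, so it lies in $[-1,1]$ for small $\sigma$. By (14), condition (7) holds with

$$F_1=h_1\big(s+S(x_1,\bar x_2)+\varphi_2(q)\big),\qquad F_2=h_2\big(s-S(\bar x_1,x_2)+\varphi_1(q)\big).$$

Regularity gives the derivative conditions. By Lemma IV.1, the DoF pairs $(1,1-\alpha)$ and $(1-\alpha,1)$ are achievable. Let $\alpha\downarrow1/m$ and time-share. ∎
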